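# Γ-Robust Linear Complementarity Problems with Unknown Γ

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Γ-robust linear complementarity problem (LCP) requires the modeler to fix the number Γ of entries that may deviate, although this number is rarely known. We ask how close a single point can come to the optimal worst-case gap for all Γ at once. We study robustly feasible LCPs with symmetric box uncertainty in the LCP vector. For monotone LCPs, an explicit average of Γ-robust solutions is within a factor $1/\ln 2\approx1.443$ of the optimum for every Γ. For $k$ prescribed values of Γ, the factor is $1/(k(2^{1/k}-1))$. As dimension-free bounds, both constants are best possible, whereas solving the problem for one well-chosen Γ guarantees no factor below 2. We derive an exact formula for the worst monotone factor in dimension $n$ and show that it equals $1/\ln2-(1/2+o(1))\ln\ln n/\ln n$. We also find the sharp dimension-free factor for monotone LCPs if $m$ points may be kept. Without monotonicity, the sharp dimension-free factor is 2, already for triangular P-matrices. Among matrices with positive diagonal, exactly the Z-matrices admit a point that is optimal for all Γ whatever the remaining data.

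## 1. Introduction

The Γ-approach of Bertsimas and Sim [2] is a standard way to limit the conservatism of robust optimization. It protects a decision against deviations in at most Γ parameters and leaves the choice of this budget to the modeler. Krebs and Schmidt [11] transferred the approach to equilibrium models. In this paper, we determine what a modeler loses in their setting by not knowing the right budget.

Let $M\in\mathbb R^{n\times n}$, $\bar q\in\mathbb R^n$, and $\bar u\in\mathbb R^n_{\ge0}$. The uncertain LCP is the family
$$0\le x\perp Mx+\bar q+u\ge0,$$
where $|u_i|\le\bar u_i$ for all $i\in[n]:=\{1,\dots,n\}$ and at most $\Gamma\in[n]$ entries of $u$ are nonzero. We call the problem and its matrix *monotone* if $x^\top Mx\ge0$ for all $x$. By [11, Section 3.1], the robust feasible set is
$$\mathcal X=\{x\ge0: Mx+\bar q-\bar u\ge0\}$$
for every Γ. We always assume that $\mathcal X\neq\emptyset$.

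For $x\in\mathcal X$, put $y_i=\bar u_ix_i$. Let $y_{(1)}\ge\dots\ge y_{(n)}$ be the sorted entries of $y$, and let $T_\Gamma(y)=y_{(1)}+\dots+y_{(\Gamma)}$. The worst-case gap of $x$ is $f_\Gamma(x)=x^\top(Mx+\bar q)+T_\Gamma(y)$, which we write as
$$f_\Gamma(x)=r(x)+\|y\|_1+T_\Gamma(y),\qquad r(x):=x^\top(Mx+\bar q-\bar u)\ge0. \tag{1}$$
The Γ-robust counterpart is $v(\Gamma):=\min_{x\in\mathcal X}f_\Gamma(x)$, and we call its minimizers *Γ-robust solutions*. They exist for every $M$. Indeed, the counterpart is a quadratic program [11, Theorem 3.2] that is bounded below, so the Frank–Wolfe theorem [7] applies.

Since $0\le T_\Gamma(y)\le\|y\|_1$, Equation (1) gives
$$f_\Gamma(x)\le f_{\Gamma'}(x)\le2f_\Gamma(x)\qquad\text{for }x\in\mathcal X,\ \Gamma\le\Gamma'. \tag{2}$$
In particular, $v(1)\le\dots\le v(n)\le2v(1)$. For a nonempty set $G\subseteq[n]$ of candidate budgets, we define the *price of an unknown budget* by
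$$\pi(G):=\inf_{x\in\mathcal X}\ \max_{\Gamma\in G}\ \frac{f_\Gamma(x)}{v(\Gamma)}.$$
If $v(1)=0$, then (2) shows that one point is optimal for all budgets, and we set $\pi(G)=1$. In the proofs, we may therefore assume $v(1)>0$.

The case study in [11, Section 6] reports the same market prices for all Γ, which suggests that $\pi(G)=1$ might be typical. On the other hand, (2) only gives $\pi(G)\le2$. How large can the price be, and for which matrices is it always 1?

To the best of our knowledge, this question has not been studied for complementarity problems. The work on strictly robust [14, 15], Γ-robust [10, 11], and adjustable robust LCPs [3] takes the uncertainty set as given. In combinatorial optimization, Chassein and Goerigk [5] optimize the average performance over uncertainty sets of varying size. Alghouass et al. [1] construct a schedule on identical machines that is within a constant factor for all budgets.

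Closest to our question is the simultaneous approximation of all norms $T_\Gamma$, studied by Goel and Meyerson [8] and by Gupta, Moondra, and Singh [9]. There, the loss can be of order $\sqrt n$ even for a single covering constraint. The paper [9] also studies small sets of solutions, and our test points in Section 2.2 are of the type used there. Mixing solutions to cope with an unknown cardinality is an idea from randomized robustness; see, e.g., [13]. Finally, the number
$$b(k):=k(2^{1/k}-1)=\ln2+\frac{(\ln 2)^2}{2k}+O(k^{-2})$$
is the utilization bound of Liu and Layland [12] for real-time scheduling. The weights in Theorem 3.1 mirror their extremal task set. The constant in Theorem 3.7 likewise has a counterpart in the scheduling bound of Burchard et al. [4].

Our main result is that the largest price of a monotone LCP with $k$ candidate budgets, taken as a supremum over all dimensions, is exactly $1/b(k)$. For all budgets together, it is $1/\ln2$. The upper bound comes from an explicit average of Γ-robust solutions, and no tuning of Γ can replace this averaging. For every fixed $n$ and $G$, we express the worst monotone price as an optimization problem over a simplex and show that a one-good market attains it. From this formula, we obtain the sharp dependence on the dimension. We also settle the case in which several points may be kept, and we determine how the price changes for Z-matrices and for non-monotone matrices.

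Section 2 presents examples. Monotone LCPs are treated in Section 3, and the role of the LCP matrix is analyzed in Section 4. Section 5 concludes.

## 2. Motivating Examples

We first revisit the case study of [11]. We then introduce the market that turns out to be extremal and explain why we focus on symmetric uncertainty in $q$.

### 2.1. A Market with Uncertain Demand

The market in [11, Section 6] has unit costs $\kappa=(3,2,1)$, capacities $\bar z=(4,5,10)$, and demand intercepts $d=(6,9,3)$. Let each intercept deviate by at most 3, and let $\mathbb 1$ denote the all-ones vector. In terms of productions $z$, capacity multipliers $\mu$, and prices $p$, the counterpart is
$$\min_{z,\mu,p\ge0}\ \|p\|_2^2-d^\top p+\kappa^\top z+\bar z^\top\mu+T_\Gamma(3p)\quad\text{s.t.}\quad \mu\ge p-\kappa,\quad d+3\cdot\mathbb 1-p\le z\le\bar z .$$
The constraints force $p_1\ge5$ and $p_2\ge7$. After eliminating $z$ and $\mu$, the objective increases in $p_1$ and $p_2$ on these ranges, and it increases in $p_3$ for $p_3\ge1$. For $p=(5,7,p_3)$ with $p_3\in[0,1]$, it equals
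$$42-4p_3+p_3^2+T_\Gamma(15,21,3p_3).$$
Hence, $p_3=1$ is optimal for $\Gamma\in\{1,2\}$, whereas $p_3=1/2$ is optimal for $\Gamma=3$. The solution depends on Γ even in this example, if only slightly.

### 2.2. A Market with Uncertain Costs

Let $c_1\ge\dots\ge c_n>0$. Consider $n$ price-taking producers of one good with inverse demand $1-\mathbb 1^\top x$. The unit cost of producer $i$ lies in $[0,2/c_i]$. The equilibrium conditions form the monotone uncertain LCP with
$$M=\mathbb 1\mathbb 1^\top,\qquad\bar u_i=1/c_i,\qquad\bar q=\bar u-\mathbb 1. \tag{3}$$
For $N,\Gamma\in[n]$, we define
$$S_N:=c_1+\dots+c_N,\qquad w_\Gamma:=\min_{N\in[n]}\frac{N+\min\{N,\Gamma\}}{S_N}. \tag{4}$$
Let $\xi^N$ be the vector with entries $c_i/S_N$ for $i\le N$ and zeros otherwise.

**Lemma 2.1.** *The following hold for the market (3).*

1. *Every $x\in\mathcal X$ satisfies $\sum_ic_iy_{(i)}\ge1$.*
2. *We have $\xi^N\in\mathcal X$ and $f_\Gamma(\xi^N)=(N+\min\{N,\Gamma\})/S_N$. Thus, $v(\Gamma)\le w_\Gamma$.*
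3. *If $c$ is strictly decreasing and the minimum in (4) is attained by only one $N$, then $\xi^N$ is the only Γ-robust solution.*

*Proof.* Put $s=\mathbb 1^\top x=c^\top y$. Then $\mathcal X=\{x\ge0:s\ge1\}$ and $r(x)=s(s-1)$. The first claim follows from the rearrangement inequality. For $x=\xi^N$, we have $s=1$, and $y$ has $N$ nonzero entries, each equal to $1/S_N$. This gives the second claim.

Now let $c$ be strictly decreasing and let $x$ be optimal. Then $s=1$, since $x/s$ would otherwise be better. Moreover, $y$ is nonincreasing. If it were not, its sorted version $y'$ would satisfy $c^\top y'>1$, and $y'/(c^\top y')$ would define a better point. Therefore, $x$ is a convex combination of the points $\xi^N$. Since $f_\Gamma$ is affine on their convex hull, the third claim follows. □

### 2.3. Two Models Without a Constant Price

First, suppose that the deviations are one-sided, i.e., $0\le u\le\bar u$. Following [9, Section 4], take $n\ge2$, $M=\mathbb 1\mathbb 1^\top$, $\bar q=-\mathbb 1$, and $\bar u=(1/\sqrt n,1,\dots,1)$. With $s=\mathbb 1^\top x\ge1$, the worst-case gap is $s(s-1)+T_\Gamma(y)$. Its minimum is at most $1/(n-1)$ for $\Gamma=1$ and at most $1/\sqrt n$ for $\Gamma=n$. Every feasible point has $x_1\ge1/2$ or $\sum_{i>1}x_i\ge1/2$. It therefore loses a factor of at least $(n-1)/(2\sqrt n)$ for one of these two budgets.

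Second, if $M$ is uncertain, then feasibility itself depends on the budget. In the row-wise model of [11, Section 4.1], let the nominal matrix be the $2\times2$ identity, let all deviation bounds be $1/2$, and let $q=-\mathbb 1$. The point $(2,2)$ is feasible for row budgets 1, but no point is feasible for row budgets 2.

## 3. Unknown Γ in Monotone LCPs

Throughout this section, $M$ is monotone, so every $f_\Gamma$ is convex. We write $R(n,G)$ for the supremum of $\pi(G)$ over all monotone instances of dimension $n$, and we put $R_n:=R(n,[n])$.

### 3.1. Averaging Γ-Robust Solutions

**Theorem 3.1.** *Let $M$ be monotone, $v(1)>0$, and $G=\{\Gamma_1<\dots<\Gamma_k\}$. Let $x^j$ be a $\Gamma_j$-robust solution and put $v_j=v(\Gamma_j)$ and $v_{k+1}=2v_1$. Define*
$$\sigma=\sum_{j=1}^k\Big(\frac{v_{j+1}}{v_j}-1\Big),\qquad\hat x=\frac1\sigma\sum_{j=1}^k\Big(\frac{v_{j+1}}{v_j}-1\Big)x^j .$$
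*Then $\hat x\in\mathcal X$ and*
$$f_\Gamma(\hat x)\le\frac{v(\Gamma)}{\sigma}\le\frac{v(\Gamma)}{b(k)}<\frac{v(\Gamma)}{\ln2}\qquad\text{for all }\Gamma\in G .$$

*Proof.* By (2), the $k$ ratios $v_{j+1}/v_j$ are at least 1. Their product is 2, so the AM–GM inequality gives $\sigma\ge b(k)>\ln2$. In particular, $\hat x$ is a convex combination of feasible points.

Again by (2), we have $f_{\Gamma_i}(x^j)\le v_j$ for $j\ge i$ and $f_{\Gamma_i}(x^j)\le2v_j$ for $j<i$. Convexity yields
$$\sigma f_{\Gamma_i}(\hat x)\le2\sum_{j<i}(v_{j+1}-v_j)+\sum_{j\ge i}(v_{j+1}-v_j)=2(v_i-v_1)+(2v_1-v_i)=v_i .\qquad\square$$

**Remark 3.2.** (i) Computing $\hat x$ requires only $k$ convex quadratic programs. In the terminology of [11, 14], $\hat x$ is $(\rho/\ln2)$-robust for every $\rho$ and every $\Gamma\in G$ for which a $\rho$-robust solution exists.

(ii) The proof uses only convexity, a common feasible set, and (2). It therefore also applies if the box is replaced by a ball $\|u\|_p\le\delta$ with $\delta>0$ and $1\le p\le\infty$. In that case, feasibility means $x\ge0$ and $Mx+\bar q\ge\delta\mathbb 1$. The worst-case term then lies between $0$ and $\delta\|x\|_1\le x^\top(Mx+\bar q)$.

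### 3.2. Worst-Case Instances

For weights $\lambda_\Gamma\ge0$ with total $\Lambda$, Equation (1) gives
$$\sum_\Gamma\lambda_\Gamma f_\Gamma(x)=\Lambda\,r(x)+\sum_{i=1}^n\Big(\Lambda+\sum_{\Gamma\ge i}\lambda_\Gamma\Big)y_{(i)} . \tag{5}$$
Let $\Delta(G)$ be the set of probability vectors on $G$. With $\lambda\in\Delta(G)$, we associate
$$c_i:=1+\sum_{\Gamma\ge i}\lambda_\Gamma,\qquad W(\lambda):=\sum_{\Gamma\in G}\lambda_\Gamma w_\Gamma,$$
where $w_\Gamma$ is defined by (4). Then $2=c_1\ge\dots\ge c_n\ge1$. Choosing $N=1$ in (4) shows that $w_\Gamma\le1$. The function $W$ is continuous and positive.

**Theorem 3.3.** *For every $n$ and every nonempty $G\subseteq[n]$, we have*
$$R(n,G)=\Big(\min_{\lambda\in\Delta(G)}W(\lambda)\Big)^{-1}.$$
*This value is attained by a market of the form (3).*

*Proof.* For $\lambda\in\Delta(G)$, put $F=\sum_\Gamma\lambda_\Gamma f_\Gamma$. By (5), we have $F(x)=r(x)+\sum_ic_iy_{(i)}$.

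Let $\lambda$ minimize $W$, and consider the market (3) for the associated vector $c$. By Lemma 2.1, $F\ge1$ on $\mathcal X$ and $\sum_\Gamma\lambda_\Gamma v(\Gamma)\le W(\lambda)$. Thus, every $x\in\mathcal X$ satisfies
$$\max_{\Gamma\in G}\frac{f_\Gamma(x)}{v(\Gamma)}\ge\frac{F(x)}{\sum_\Gamma\lambda_\Gamma v(\Gamma)}\ge\frac1{W(\lambda)} .$$

Conversely, take any monotone instance and put $\pi=\pi(G)$. The convex sets
$$\{z\in\mathbb R^G:z\ge(f_\Gamma(x))_{\Gamma\in G}\text{ for some }x\in\mathcal X\},\qquad\{z\in\mathbb R^G:z_\Gamma<\pi v(\Gamma)\text{ for all }\Gamma\in G\}$$
are disjoint. A separating hyperplane has a nonnegative normal, so there is a $\lambda\in\Delta(G)$ with
$$F^*:=\inf_{\mathcal X}F\ge\pi\sum_\Gamma\lambda_\Gamma v(\Gamma)>0 .$$
For $x\in\mathcal X$, put $\alpha_N=y_{(N)}-y_{(N+1)}\ge0$, where $y_{(n+1)}=0$. Then
$$F(x)=r(x)+\sum_N\alpha_NS_N,\qquad f_\Gamma(x)=r(x)+\sum_N\alpha_N(N+\min\{N,\Gamma\}).$$
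Using (4), $w_\Gamma\le1$, and $r(x)\ge0$, we obtain $f_\Gamma(x)\ge w_\Gamma F(x)$. Hence, $v(\Gamma)\ge w_\Gamma F^*$ for all $\Gamma\in G$. This gives $F^*\ge\pi W(\lambda)F^*$, i.e., $\pi\le1/W(\lambda)$. □

For fixed $G$, the value $R(n,G)$ is nondecreasing in $n$, because the minimum in (4) is taken over more values of $N$. For $n=2$, we have $W=3(1-\lambda_2)/(3+\lambda_2)+\lambda_2$. Its minimum is $4\sqrt3-6$, so
$$R_2=\tfrac12+\tfrac1{\sqrt3}\approx1.077 .$$

**Corollary 3.4.** *For every $k$, the supremum of $R(n,G)$ over all $n$ and all $G$ with $|G|=k$ is $1/b(k)$. Moreover, $\sup_nR_n=1/\ln2$.*

*Proof.* Theorem 3.1 gives the upper bounds. For integers $B\ge2$ and $n\ge B^{k-1}$, define
$$t_j=2^{1-(j-1)/k}\quad(0\le j\le k+1),\qquad\Gamma_j=B^{j-1},\quad\lambda_{\Gamma_j}=t_j-t_{j+1}\quad(j\in[k]). \tag{6}$$
Put $\Gamma_0=0$. Then $c_i=t_j$ for $\Gamma_{j-1}<i\le\Gamma_j$, and $c_i=t_{k+1}=1$ for $i>\Gamma_k$. Choosing $N=\Gamma_{j+1}$ in (4) for $j<k$, and $N=1$ for $j=k$, yields
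$$w_{\Gamma_j}\le\frac{1+1/B}{t_{j+1}},\qquad\text{and thus}\qquad W(\lambda)\le(1+1/B)\,b(k). \tag{7}$$
We apply Theorem 3.3 and let $B\to\infty$. The last claim follows by letting $k\to\infty$. □

Next, we show that averaging cannot be replaced by a good choice of Γ, even if this choice may depend on the instance.

**Proposition 3.5.** *For every $\varepsilon>0$, there is a monotone instance in which the Γ-robust solution is unique for every $\Gamma\in[n]$ and each of these solutions $x$ satisfies $\max_{\Gamma'\in[n]}f_{\Gamma'}(x)/v(\Gamma')>2-\varepsilon$.*

*Proof.* Take the market (3) for the data (6) with $n=\Gamma_k$. Let $N\in[n]$ and choose $j$ with $\Gamma_{j-1}<N\le\Gamma_j$. Fewer than $N/B$ entries of $c$ exceed $t_{j-1}$, and they do so by at most 1. Hence, $S_N\le(1+1/B)Nt_{j-1}$. Together with (7), this gives
$$\frac{f_{\Gamma_j}(\xi^N)}{w_{\Gamma_j}}=\frac{2N}{S_Nw_{\Gamma_j}}\ge\frac{2^{1-2/k}}{(1+1/B)^2}>2-\varepsilon$$
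for large $k$ and $B$.

These finitely many strict inequalities survive small perturbations of $c$. Ties in (4) occur only on finitely many hyperplanes. We can thus perturb $c$ so that it is strictly decreasing and produces no ties. The claim now follows from Parts 2 and 3 of Lemma 2.1. □

### 3.3. Dependence on the Dimension

An instance of dimension $n$ has $n$ budgets, so Theorem 3.1 bounds $R_n$ by $1/b(n)$. The next theorem shows that the worst instances behave as if there were only about $\ln n/\ln\ln n$ budgets.

**Theorem 3.6.** *As $n\to\infty$,*
$$R_n=\frac1{\ln2}-\Big(\frac12+o(1)\Big)\frac{\ln\ln n}{\ln n}.$$

*Proof.* Put $L=\ln n$. By Theorem 3.3, it suffices to show that
$$\min_{\lambda\in\Delta([n])}W(\lambda)=\ln2+\Big(\frac12+o(1)\Big)(\ln2)^2\,\frac{\ln L}{L}. \tag{8}$$
For "$\le$", use (7) with $B=\lceil L\rceil$ and $k=1+\lfloor L/\ln B\rfloor$. Then $B^{k-1}\le n$, $k=(1+o(1))L/\ln L$, and $1/B=o(\ln L/L)$.

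For "$\ge$", fix $\lambda\in\Delta([n])$. For $t\in[1,2]$, define
$$I(t)=\sum_{i=1}^n\max\{c_i-t,0\},\qquad\nu(t)=|\{i\in[n]:c_i>t\}| .$$
Since $c_1=2$ is the largest entry of $c$, we have $0<I(t)\le\nu(t)\le n$ for $t<2$. We claim that
$$\Gamma\ge I(t)\quad\Longrightarrow\quad w_\Gamma\ge1/t. \tag{9}$$
Indeed, for $N\le\Gamma$ we have $S_N\le2N\le t(N+N)$. For $N>\Gamma$, we have $S_N\le tN+I(t)\le t(N+\Gamma)$.

We now group the budgets. Start with $s_0=1$. As long as $s_j<2$, put
$$\gamma_j=\lceil I(s_j)\rceil,\qquad s_{j+1}=c_{\gamma_j}.$$
Since $1\le\gamma_j\le\nu(s_j)$, we have $s_{j+1}>s_j$. The process therefore stops with $s_\ell=2$ for some $\ell$, and the $\gamma_j$ are strictly decreasing.

Put $p_j=s_{j+1}-s_j$ and $\gamma_{-1}=n+1$. The budgets with $\gamma_j\le\Gamma<\gamma_{j-1}$ have total weight $p_j$, and they satisfy $w_\Gamma\ge1/s_j$ by (9). The product of the ratios $s_{j+1}/s_j$ is 2, so the AM–GM inequality gives
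$$W(\lambda)\ge\sum_{j=0}^{\ell-1}\frac{p_j}{s_j}\ge b(\ell)\ge\ln2+\frac{(\ln2)^2}{2\ell}. \tag{10}$$

Suppose first that some $p_j$ exceeds $1/4$. Then $p_j/s_j>1/8$. The function $z-\ln(1+z)$ is nonnegative and increasing for $z\ge0$, and $\sum_j\ln(1+p_j/s_j)=\ln2$. Hence, $W(\lambda)\ge\ln2+1/8-\ln(9/8)$, which suffices for large $n$.

Suppose now that all $p_j$ are at most $1/4$, so that $\ell\ge4$. Write $I_j=I(s_j)$. If $c_i>s_j=c_{\gamma_{j-1}}$, then $i<\gamma_{j-1}$. Thus, for $1\le j\le\ell-1$,
$$1\le\nu(s_j)\le\gamma_{j-1}-1<I_{j-1},\qquad I_j-I_{j+1}\le p_j\nu(s_j)\le p_jI_{j-1}. \tag{11}$$
We show by backward induction that $I_j\le2p_jI_{j-1}$ for these $j$. For $j=\ell-1$, this follows from (11) and $I_\ell=0$. If it holds for $j+1$, then $I_{j+1}\le I_j/2$, and (11) gives $I_j/2\le p_jI_{j-1}$.

Using $I_0\le n$, $\sum_jp_j=1$, and the AM–GM inequality, we conclude that
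$$1<I_{\ell-2}\le n\prod_{j=1}^{\ell-2}2p_j\le n\Big(\frac2{\ell-2}\Big)^{\ell-2}.$$
Therefore, $\ell\le(1+o(1))L/\ln L$ uniformly in $\lambda$. Inserting this into (10) proves (8). □

### 3.4. Keeping Several Points

Suppose that the modeler may prepare $m$ points and select one after learning Γ. The corresponding price is
$$\pi_m(G):=\inf_{x^1,\dots,x^m\in\mathcal X}\ \max_{\Gamma\in G}\ \min_{s\in[m]}\ \frac{f_\Gamma(x^s)}{v(\Gamma)},$$
again with the value 1 if $v(1)=0$.

**Theorem 3.7.** *For every $m\ge1$, the supremum of $\pi_m([n])$ over all $n$ and all monotone instances is*
$$\Big(2^{1-1/m}-1+\frac{\ln2}{m}\Big)^{-1}.$$

*Proof.* The function $\psi(z)=\ln z+2/z-1$ decreases on $[1,2]$, and the claimed value is $1/\psi(2^{1/m})$.

By (2), we can partition $[n]$ into at most $m$ classes, within each of which $v$ varies by a factor of at most $2^{1/m}$. Apply Theorem 3.1 to a class with $k$ budgets and put $z=v_k/v_1$. Then
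$$\sigma\ge\sum_{j<k}\ln\frac{v_{j+1}}{v_j}+\frac2z-1=\psi(z)\ge\psi(2^{1/m}).$$
This proves the upper bound.

For the lower bound, take the market (3) for the data (6) with $k=\ell m$. Among any $m$ feasible points, some point $x$ is the best one for $\ell$ budgets $\Gamma_{j_1}<\dots<\Gamma_{j_\ell}$. Put $a_s=t_{j_s+1}$ for $s\in[\ell]$ and $a_0=2a_\ell\ge2$. The weights $\beta_s=a_{s-1}-a_s$ are positive and have total $a_\ell$.

Apply (5) with these weights. The coefficient of $y_{(i)}$ is $a_0$ for $i\le\Gamma_{j_1}$. Otherwise, it is $a_s$ for the largest $s$ with $\Gamma_{j_s}<i$. In both cases, it is at least $c_i$. Lemma 2.1 and (7) thus give
$$\sum_s\beta_sf_{\Gamma_{j_s}}(x)\ge1,\qquad\sum_s\beta_sv(\Gamma_{j_s})\le(1+1/B)\sum_s\Big(\frac{a_{s-1}}{a_s}-1\Big).$$
Here, $a_{s-1}/a_s=2^{d_s/k}$ with positive integers $d_s$ that sum to $k$. By convexity, the last sum is largest if all but one of the $d_s$ equal 1. Hence,
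$$\frac1{\pi_m([n])}\le(1+1/B)\Big((\ell-1)(2^{1/k}-1)+2^{1-(\ell-1)/k}-1\Big).$$
The right-hand side tends to $\psi(2^{1/m})$ as $B,\ell\to\infty$. □

For $m=1,2,3$, the constants are approximately $1.443$, $1.314$, and $1.222$.

## 4. Unknown Γ and the LCP Matrix

We now fix a matrix $M\in\mathbb R^{n\times n}$, not necessarily monotone. Let $P(M,G)$ be the supremum of $\pi(G)$ over all $\bar q$ and $\bar u$ with $\mathcal X\neq\emptyset$.

### 4.1. Positive Entries and Z-Matrices

The bad behavior of the market (3) is not tied to its special matrix. Every matrix with many positive entries in one row shows it as well.

**Theorem 4.1.** *Suppose that some row of $M$ has exactly $d\ge1$ positive entries, and let $\emptyset\ne G\subseteq[d]$. Then $P(M,G)\ge R(d,G)$.*

*Proof.* After a simultaneous permutation of rows and columns, we may assume that the positive entries are $m_{a1},\dots,m_{ad}$. Let $\lambda\in\Delta(G)$ minimize $W$ in dimension $d$, with associated $c\in\mathbb R^d$.

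For $N\in[d]$, let $\zeta^N\in\mathbb R^n$ have entries $c_i/(m_{ai}S_N)$ for $i\le N$ and zeros otherwise. Then $(M\zeta^N)_a=1$. Choose $h\in\mathbb R^n$ with $h_a=-1$ and with the other entries so large that $M\zeta^N+h\ge0$ for all $N$. For $K>0$, put
$$\bar u_i=Km_{ai}/c_i\quad(i\le d),\qquad\bar u_i=0\quad(i>d),\qquad\bar q=h+\bar u .$$
Neither $\mathcal X$ nor $r$ depends on $K$.

Every $x\in\mathcal X$ satisfies $\sum_{i\le d}m_{ai}x_i\ge1$, because the remaining entries of row $a$ are nonpositive. By (5) and the rearrangement inequality,
$$\sum_\Gamma\lambda_\Gamma f_\Gamma(x)\ge\sum_{i\le d}c_iy_i\ge K .$$
On the other hand, $f_\Gamma(\zeta^N)=r(\zeta^N)+K(N+\min\{N,\Gamma\})/S_N$. With $C=\max_Nr(\zeta^N)$, this gives $v(\Gamma)\le Kw_\Gamma+C$. Thus, $\pi(G)\ge K/(KW(\lambda)+C)$. Letting $K\to\infty$ and using Theorem 3.3 proves the claim. □

Recall that a Z-matrix is a matrix with nonpositive off-diagonal entries.

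**Corollary 4.2.**

1. *If $M$ is monotone and has an entrywise positive row, then $P(M,G)=R(n,G)$ for every $G$.*
2. *If $M$ is a Z-matrix, then every feasible instance has a point that is optimal for all Γ.*
3. *If $M$ has a positive diagonal and is not a Z-matrix, then $P(M,[n])\ge\frac12+\frac1{\sqrt3}$.*

*Proof.* The first claim is Theorem 4.1 with $d=n$.

For a Z-matrix, the feasible set of a feasible LCP has a componentwise least element, and this element solves the LCP [6, Section 3.11]. We apply this to the LCP with vector $\bar q-\bar u$. The least element $x^*$ of $\mathcal X$ satisfies $r(x^*)=0$, so it minimizes each of the three terms in (1). This proves the second claim.

In the third case, some row has $d\ge2$ positive entries. Hence, $P(M,[n])\ge P(M,\{1,2\})\ge R(d,\{1,2\})\ge R_2$. □

The first claim covers the positive definite Cournot matrix $I+\mathbb 1\mathbb 1^\top$. Thus, Corollary 3.4 and Theorem 3.6 remain valid if one only considers symmetric positive definite matrices. The other two claims show a gap among matrices with positive diagonal: the price $P(M,[n])$ is either 1 or at least $1.077$.

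### 4.2. Non-Monotone LCPs

Without convexity, averaging is no longer available. Selecting a suitable Γ-robust solution is then optimal in the worst case.

**Theorem 4.3.** *Let $M$ be arbitrary and $|G|=k$. Then there is a budget in $G$ whose robust solutions $x$ satisfy $f_\Gamma(x)\le2^{1-1/k}v(\Gamma)$ for all $\Gamma\in G$. Over all dimensions and all $G$ with $|G|=k$, the supremum of $\pi(G)$ is $2^{1-1/k}$, even for nonnegative lower triangular matrices with unit diagonal.*

*Proof.* We use the notation of Theorem 3.1. The product of the ratios $v_{j+1}/v_j$ is 2. Hence, there is a smallest $j\in[k]$ with $v_{j+1}/v_j\ge2^{1/k}$, and it satisfies $v_j\le2^{1-1/k}v_1$. By (2),
$$f_{\Gamma_i}(x^j)\le v_j\le2^{1-1/k}v_i\quad(i\le j),\qquad f_{\Gamma_i}(x^j)\le2v_j\le2^{1-1/k}v_i\quad(i>j).$$

For the lower bound, let $B\ge10$ be an integer. Split $[n-1]$ into consecutive blocks $J_1,\dots,J_k$ with $|J_j|=B^j$, and put $z_j=\sum_{i\in J_j}x_i$. Define $M$ by
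$$(Mx)_i=x_i+B\sum_{l<j}z_l\quad(i\in J_j),\qquad(Mx)_n=x_n+\sum_{l=1}^kz_l .$$
Let $\bar u_i=a_j:=2^{(j-1)/k}$ for $i\in J_j$ and $\bar u_n=B$. Let $\bar q=\bar u-e_n$, where $e_n$ is the last unit vector, and let $\Gamma_j=B^{j-1}$. Then $\mathcal X=\{x\ge0:x_n+\sum_lz_l\ge1\}$, and on this set
$$r(x)=\sum_{i<n}x_i^2+B\sum_{l<j}z_lz_j+x_n\Big(x_n+\sum_lz_l-1\Big)$$
is a sum of nonnegative terms. Spreading one unit evenly over $J_j$ shows that $v(\Gamma_j)\le a_j+3/B$.

Let $x\in\mathcal X$. We may assume that $f_1(x)\le2v(1)$, since $x$ otherwise already loses a factor of 2. Then $f_1(x)\le5$, which gives $x_n\le5/B$ and $\sum_{l<j}z_lz_j\le5/B$. The largest block sum $z_j$ is therefore at least $1/(2k)$, and the other block sums add up to at most $10k/B$. Consequently, $z_j\ge1-15k/B$.

If $j=k$, then $f_1(x)/v(1)\ge a_kz_k/(1+3/B)$. If $j<k$, then $\Gamma_{j+1}=|J_j|$, and so
$$\frac{f_{\Gamma_{j+1}}(x)}{v(\Gamma_{j+1})}\ge\frac{2a_jz_j}{a_{j+1}+3/B}.$$
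Both bounds are at least $2^{1-1/k}-O(k/B)$, uniformly in $x$. We let $B\to\infty$. □

All principal minors of these matrices equal 1, so they are P-matrices. Letting $k\to\infty$ shows that the factor 2 from (2) cannot be improved for P-matrices, although their nominal LCPs are always uniquely solvable.

## 5. Conclusion

We determined the price of an unknown budget for LCPs with symmetric box uncertainty in $q$. Taken over all dimensions, the worst-case price is 1 for Z-matrices, $1/\ln2$ for monotone matrices, and 2 for P-matrices as well as for arbitrary matrices. In the monotone case, we also obtained an exact formula for each dimension and each set of budgets, the second-order asymptotics, and the sharp constant for several points. The practical consequence is that a modeler who is unsure about Γ obtains a better guarantee by averaging Γ-robust solutions than by selecting one of them.

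Three questions remain open. First, the upper bound $1/\ln2$ also holds for Euclidean balls, but we do not know the sharp constant there. Second, one may ask how the price moves from $1/\ln2$ to 2 as $M$ ranges over the classes $P_*(\kappa)$. Third, Corollary 4.2 determines $P(M,G)$ for Z-matrices and for monotone matrices with a positive row. A formula for structured matrices, such as those of traffic equilibrium models, would be of interest.
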